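# Too Much Information: What a Finer Truthful Ranking Guarantees About Estimation Error

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Isotonic Mechanism, an author ranks her own papers, fully or in tiers, and a conference projects their noisy review scores onto that ranking. Su conjectured that, of two truthful reports, the finer never has the larger expected squared error. We show that the conjecture is false, and by how much. The *guarantee* of a refinement is the largest factor by which it can multiply the error. First, over all i.i.d. noise laws, the guarantee for $n$ papers is $(\frac12+o(1))\sqrt{n/\ln n}$, and splitting a single tier attains it. Second, Gaussian noise does not rescue the conjecture: the guarantee is then $n^{1/3}$, up to a logarithm. Third, even the full ranking can lose to a coarser report. Its guarantee is $\Theta(\log n)$ under Gaussian noise, and $n^{1/4}$ up to logarithms over all laws. Our lower bounds use only truthful reports, and our upper bounds hold for all partial orders.

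## 1 Introduction

After the census of 1880, a clerk found that Alabama would hold eight seats in a House of 299 and seven in a House of 300 (Balinski and Young, 1982). A sensible rule, given more to work with, can return less. The same happens to a rule for correcting review scores.

The Isotonic Mechanism asks an author to order her submissions, then replaces their scores by the nearest scores in that order (Su, 2021; 2025). ICML collected such rankings in 2023, 2024 and 2025. An author with convex utility does best by telling the truth, whether she is asked for a full ranking or for tiers. Either answer improves on the raw scores.

Which question should the conference ask? Su (2025) proves that no truthful question of this kind is finer than the full ranking. He conjectures that finer also means more accurate: if one truthful partition of the possible qualities refines another, its expected squared error is no larger. The full ranking would then be the most accurate choice for every author.

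Table 1 shows that it is not. Five papers have qualities $(7,7,5,5,5)$, and one of them, chosen at random, is scored four points too low. One report ranks all five. The other leaves the top two unordered. They give the same adjusted scores unless the first paper is hit. In that case the extra comparison drags the second paper down as well.

| | adjusted scores | squared error |
|---|---|---|
| no report | $(3,7,5,5,5)$ | $16$ |
| top two unordered | $(4.5,7,4.5,4.5,4.5)$ | $7$ |
| full ranking | $(5,5,5,5,5)$ | $8$ |

*Table 1. **One more true comparison, one more unit of error.** The first paper received the low score.*

To measure how far this can go, we adopt the approach of Viola (2026). That work asks for the worst loss that a piece of evidence permits, and finds it by pricing each decision at its squared distance to an order cone. Here the evidence is the error of the coarser report. Refining a report always raises its price, and that limits how much the error can rise. We obtain three findings.

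- **One more cut can multiply the error by $(\frac12+o(1))\sqrt{n/\ln n}$.** No refinement does worse (Theorem 1).
- **The conjecture fails polynomially for every noise law.** Between two tiered reports, the error can rise from order $n^{1/3}$ to order $n^{2/3}$. For Gaussian noise this ratio is the worst possible, up to a logarithm (Theorem 2).
- **The full ranking is safer, but it is not optimal.** Under Gaussian noise it can lose a factor of order $\log n$, and no more (Theorem 3). Over all laws it can lose $n^{1/4+o(1)}$, and no more (Theorem 4).

## 2 Setting

**Papers and reports.** There are $n\ge2$ papers, labelled so that their qualities satisfy $R_1\ge\dots\ge R_n$. The scores are $y=R+z$. The $z_i$ are independent draws from a *noise law* $\nu$ with mean zero and variance $\sigma^2\in(0,\infty)$.

A *report* is a partial order $\succ$ on the papers such that $i\succ j$ implies $i<j$. We identify it with its cone
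$$K=\{x\in\mathbb R^n: x_i\ge x_j\text{ whenever }i\succ j\}.$$
The *full ranking* is $F=\{x_1\ge\dots\ge x_n\}$. A report $K'$ *refines* $K$ if $K'\subseteq K$. Thus $R\in F\subseteq K'\subseteq K$.

A *coarse ranking* sorts the papers into tiers of prescribed sizes and compares only papers in different tiers. It is truthful: for i.i.d. noise and any nondecreasing convex utility summed over the adjusted scores, the true assignment to tiers maximises expected utility (Su, 2025). Splitting a tier gives a finer truthful partition. We call a stretch of singleton tiers a *run*.

**Errors and decisions.** The adjusted scores are the Euclidean projection $\Pi_Ky$. Write
$$e_K=\Pi_Ky-R,\qquad \operatorname{Err}(K)=\mathbb E\|e_K\|^2 .$$
This error is also a decision regret. Accept the papers whose adjusted score exceeds a bar $\tau$, and charge $|R_i-\tau|$ for each paper on the wrong side. The charge, integrated over $\tau$, is $\|e_K\|^2/2$.

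Two conventions cost nothing. A noise mean $\mu$ would add $n\mu^2$ to every error. Errors are continuous in $R$, so the ties in our examples can be broken.

**Guarantees.** The guarantees of a refinement and of the full ranking are
$$\Gamma_n(\nu)=\sup_{R,\ K'\subseteq K}\frac{\operatorname{Err}(K')}{\operatorname{Err}(K)},\qquad
\Gamma^{\rm full}_n(\nu)=\sup_{R,\ K}\frac{\operatorname{Err}(F)}{\operatorname{Err}(K)} .$$
The conjecture implies that neither ratio exceeds one on coarse rankings. Every lower bound below is proved with coarse rankings.

**From a price to a guarantee.** The *price* of a report is $d_K(y)=\min_{x\in K}\|y-x\|^2$. Since $R\in K$, it never exceeds the budget $\|z\|^2$. What remains is the *slack*
$$G_K(z)=\|z\|^2-d_K(R+z)=2\langle z,e_K\rangle-\|e_K\|^2 .$$

**Proposition 1.** *Let $K'$ refine $K$, and let $q=\Pi_Fz$. For every $z$,*

*(i) $\|e_K\|^2\le G_K(z)$;*

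*(ii) $G_{K'}(z)\le G_K(z)-\|e_K-e_{K'}\|^2$;*

*(iii) $\|e_K\|^2\ge\|q\|^2+\|e_K-q\|^2$.*

So the conjecture is true of the slack. For the error, (i), (ii) and Cauchy–Schwarz give only a square-root law:
$$\operatorname{Err}(K')\le 2\,\mathbb E\langle z,e_K\rangle\le2\sqrt{n\sigma^2\operatorname{Err}(K)}. \tag{1}$$
The proofs are in the appendices. We write $H_n$ for the $n$th harmonic number.

## 3 What a finer report guarantees

The square root in (1) cannot be removed. Table 2 collects the four guarantees.

| noise | any refinement | the full ranking |
|---|---|---|
| worst law | $(\frac12+o(1))\sqrt{n/\ln n}$ | $n^{1/4+o(1)}$ |
| Gaussian | $n^{1/3+o(1)}$ | $\Theta(\log n)$ |

*Table 2. The largest factor by which more true information can multiply the error.*

**Theorem 1 (the worst refinement).** *For every noise law and every refinement, the ratio $\lambda=\operatorname{Err}(K')/\operatorname{Err}(K)$ satisfies*
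$$\lambda-\sqrt\lambda\le\tfrac12\sqrt{n/H_n}.$$
*Moreover $\sup_\nu\Gamma_n(\nu)=(\frac12+o(1))\sqrt{n/\ln n}$. Two coarse rankings that differ by one cut attain this asymptotic value.*

A low score is shared among the nearest papers declared worse. If these form a long run, each takes a negligible share. A new cut can put a small tier in the way, and that tier then takes nearly all of it.

This example uses rare, large errors. The next works with any noise.

**Theorem 2 (a fixed noise law).** *For every noise law there is $c>0$ with $\Gamma_n(\nu)\ge c\,n^{1/3}$ for all large $n$. For Gaussian noise, $\Gamma_n(\nu)=O(n^{1/3}\log n)$.*

**Tiers push on their neighbours.** The lucky papers of a tier press upward on the papers above it, and the unlucky ones press downward. Neighbouring tiers of similar size cancel each other's pressure. Ranking the papers inside most of the tiers leaves the remaining tiers unopposed.

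## 4 What the full ranking guarantees

The full ranking leaves no tier unopposed, so one might hope that the conjecture survives for it. It fails for every noise law, though by much less.

**Theorem 3 (the full ranking, for a fixed law).** *For every noise law, $\Gamma_n^{\rm full}(\nu)\to\infty$ and $\Gamma_n^{\rm full}(\nu)=O(\log n)$. If $\nu$ has a finite fourth moment, then $\Gamma_n^{\rm full}(\nu)=\Theta(\log n)$. The constants depend only on $\nu$.*

Isotonic regression overshoots at both ends of a stretch of equal qualities, which costs a logarithm. A tier placed at a small jump in quality presses these overshoots flat.

**Theorem 4 (the full ranking, for the worst law).** *There are absolute constants $c,C>0$ such that, for all large $n$,*
$$c\,\frac{n^{1/4}}{\log n}\le\sup_\nu\Gamma^{\rm full}_n(\nu)\le C\,n^{1/4}\log^4n .$$

**A floor under every report.** The upper bounds in Theorems 2 to 4 need a lower bound on $\operatorname{Err}(K)$ at the given $R$. A minimax bound cannot supply it, because $K$ may be tailored to $R$. Lemma 2 supplies it for every partial order. When a score rises, the increase goes only to papers that share its adjusted score. Noise therefore cannot leave a range of qualities unless some paper's estimate moves far.

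## 5 What to ask an author

An author who can give a full ranking is still worth asking for one. Under Gaussian noise, its error is within a factor $O(\log n)$ of that of the best partial order, even one chosen with knowledge of the qualities.

Intermediate requests need more care. A large tier surrounded by finely ranked papers can be far worse than a coarser report with balanced tiers. For short lists the harm is limited: with ten papers, Theorem 1 keeps the ratio below $2.6$.

## 6 Related work and limitations

**Truthful rankings.** Su (2025) formulates truthful partitions and the conjecture, and supports it with the small-noise and large-noise Gaussian limits. Yan, Su and Fan (2025) extend the mechanism to exponential families, and Wen et al. (2026) apply it to paper awards. We know of no earlier resolution of the conjecture.

**Projections.** The worst-case question, the price and the projection in Lemma 1 come from Viola (2026), who studies evaluators validated by a correlation. The inequalities in Proposition 1 are standard convex geometry, and the slack is the objective behind the analyses of Chatterjee (2014) and Bellec (2018). Al-Ghattas (2026) shows that risk can reverse for nested compact convex sets. That does not decide the question for order cones.

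**Isotonic regression.** Zhang (2002) bounds the error of the full ranking, and Lemma 2(iii) uses his argument. Shang (2026) gives instance-specific rates for it. Wu, Meyer and Opsomer (2015) suppress its overshoot with a penalty, whose role our tiers play. The coupling in Lemma 2(i) follows the general method of Chatterjee (2019).

**Limitations.**

- *Gaps.* Two entries of Table 2 are determined only up to logarithms.
- *Scope.* The upper bounds assume i.i.d. noise and reports that are partial orders. They do not cover nonconvex unions of rankings.
- *Pessimism.* The guarantees are worst cases for large $n$. They do not estimate the effect at any conference.

**Conclusion.** True comparisons always reduce the slack of the Isotonic Mechanism, but they can raise its error by a polynomial factor. The full ranking is not the most accurate truthful report. For a fixed noise law, it is within a logarithm of every partial order.

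## A The cone and the price

A set of papers is *upper* if it contains every paper declared better than one of its members. *Lower* sets are defined symmetrically. We write $S_\ell$ for a sum of $\ell$ consecutive noise terms from a fixed starting point, and $\mathbf 1_i$ for the $i$th unit vector. The symbol $\lesssim$ hides absolute constants, except in Apps. C and D, where they may depend on $\nu$.

We use four known facts, with $x=\Pi_Ky$.

- **(F1)** On each of its level sets, $x$ equals the mean of $y$. Hence $\langle y-x,\varphi(x)\rangle=0$ for every function $\varphi$ applied coordinatewise.
- **(F2)** $x_i=\min_{D\ni i}\max_{U\ni i}\bar y_{U\cap D}=\max_{U\ni i}\min_{D\ni i}\bar y_{U\cap D}$, over upper sets $U$ and lower sets $D$, where the bar denotes a mean. So $x$ is continuous, piecewise linear and nondecreasing in $y$.
- **(F3)** $\mathbb E\|\Pi_Fz\|^2=\sigma^2H_n$ for i.i.d. centred noise of variance $\sigma^2$.
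- **(F4)** $\mathbb E\sup_{\ell\ge r}(S_\ell/\ell)^2\le4\sigma^2/r$.

The first two are in Robertson et al. (1988, Ch. 1), and the third is due to Soloff et al. (2019). The fourth is Doob's inequality for the reverse martingale $S_\ell/\ell$.

**Proof of Proposition 1.** For the projection $x$ of $y$ onto a closed convex set, and any $v$ in that set,
$$\|y-v\|^2\ge\|y-x\|^2+\|x-v\|^2.$$
On $K$, taking $v=R$ gives (i) and taking $v=\Pi_{K'}y$ gives (ii).

By Moreau's decomposition, $z-e_K=y-\Pi_Ky$ lies in the polar cone $K^\circ\subseteq F^\circ$, and $z-q$ is the projection of $z$ onto $F^\circ$. The same inequality on $F^\circ$, with $v=z-e_K$, gives (iii). ∎

**Lemma 1 (one low score).** *Fix $n$, $R$ and $K$. Let $c_i$ solve $\sum_{j\preceq i}(R_j-c_i)_+=1$, and put $\varepsilon_i(K)=\sum_{j\preceq i}(R_j-c_i)_+^2$. For the noise $p-\mathrm{Bernoulli}(p)$, as $p\to0$,*
$$\operatorname{Err}(K)=p\sum_i\varepsilon_i(K)+O(p^2).$$

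*Proof.* Let $y=R-\mathbf 1_i$. Put $x_j=\min\{R_j,c_i\}$ for $j\preceq i$, and $x_j=R_j$ otherwise. Then $x\in K$. The residual
$$y-x=\sum_{j\prec i}(R_j-c_i)_+(\mathbf 1_j-\mathbf 1_i)$$
lies in $K^\circ$ and is orthogonal to $x$. So $x=\Pi_Ky$, with squared error $\varepsilon_i(K)$.

Under the uncentred noise, no low score means no error, and two or more low scores occur with probability $O(p^2)$. Centring changes the error by $np^2$. ∎

In particular, suppose $R_i=a\in[0,1]$ and exactly $m$ papers are declared worse than $i$, all of quality $0$. Then $c_i=-(1-a)/(m+1)$, and
$$\varepsilon_i(K)=a^2+\frac{1-a^2}{m+1}. \tag{2}$$

**Proof of Theorem 1.** *The upper bound.* Scale so that $\sigma=1$. Write $e=e_K$, $e'=e_{K'}$ and $\rho=\operatorname{Err}(K)$. Parts (i) and (ii) of Proposition 1 give
$$\|e'\|^2+\|e-e'\|^2+\|e\|^2\le2\langle z,e\rangle .$$
Since $\langle z,q\rangle=\|q\|^2\le\|e\|^2$, this implies
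$$\|e'\|^2-\langle e,e'\rangle\le\langle z,e-q\rangle .$$
By part (iii) and (F3), $\mathbb E\|e-q\|^2\le\rho-H_n$. Taking expectations and using Cauchy–Schwarz,
$$(\lambda-\sqrt\lambda)\rho\le\sqrt{n(\rho-H_n)}\le\tfrac\rho2\sqrt{n/H_n}.$$

*Attainment.* Let $m=\lceil n/\sqrt{\ln n}\rceil$ and $k=\lceil\sqrt{n/\ln n}\rceil$. The first $n-m$ papers have quality $1/k$ and the others quality $0$. Let $K$ have tier sizes $(n-m,1,\dots,1)$, and let $K'$ have sizes $(n-m-k,k,1,\dots,1)$. By (2),
$$\sum_i\varepsilon_i(K)\le n/k^2+n/m+H_m\le(2+o(1))\ln n .$$
For $i$ in the first tier of $K'$, we have $c_i=\frac1k-\frac1{k+1}>0$ and $\varepsilon_i(K')=\frac1{k+1}$. So $\sum_i\varepsilon_i(K')\ge(1-o(1))\sqrt{n\ln n}$. Lemma 1 completes the proof. ∎

## B A floor under every report

**Layers.** Write $z_i=Q(\xi_i)$, where $Q$ is the quantile function of $\nu$ and the $\xi_i$ are independent and uniform on $(0,1)$. Paper $i$ is in *layer* $j\ge1$ if $\min\{\xi_i,1-\xi_i\}\in(2^{-j-1},2^{-j}]$. This has probability $2^{-j}$. Put
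$$L_j=Q(1-2^{-j})-Q(2^{-j}),$$
and let $O_j$ be the event that some paper is in layer $j$.

**Heavy cells.** Fix $L>0$. A half-open interval of length $g$ is *heavy* if it contains the qualities of at least $L^2/g^2$ papers. For each scale $g\in\{L,L/2,L/4,\dots\}$, count the heavy *cells* $[kg,(k+1)g)$, $k\in\mathbb Z$. Let $h(L)$ be the largest of these counts. Only the $O(\log n)$ scales $g\ge L/\sqrt n$ can have a heavy cell.

**Lemma 2 (heavy cells).**

*(i) For every report $K$ and every $j$ with $L_j>0$,*
$$\mathbb E\big[\|e_K\|^2;\,O_j\big]\gtrsim2^{-j}L_j^2\,h(L_j).$$

*(ii) For every $L>0$, the papers can be cut into $O(h(L)\log n)$ consecutive blocks $B$ with $|B|\delta_B^2\le L^2$, where $\delta_B$ is the range of $R$ on $B$.*

*(iii) For every $L>0$, $\operatorname{Err}(F)\lesssim(L^2+\sigma^2)\,h(L)\log n$.*

*Proof of (i).* Write $L=L_j$.

*Step 1. An increase stays at its level.* Let $y\le y'$ have projections $x\le x'$, and let $I$ be a closed interval. Then
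$$\sum_i\operatorname{length}\big([x_i,x_i']\cap I\big)\ \ge\sum_{i:\,[x_i,x'_i]\subseteq I}(y_i'-y_i). \tag{3}$$
To see this, let $x(t)=\Pi_K(y+t(y'-y))$. Apart from finitely many $t$, this path is locally linear with constant level sets. Differentiating (F1) on each level set whose value lies in $I$ gives
$$\sum_{i:\,x_i(t)\in I}\dot x_i(t)=\sum_{i:\,x_i(t)\in I}(y'_i-y_i).$$
Each $x_i(t)$ is nondecreasing, so integrating over $[0,1]$ gives (3).

*Step 2. One window.* Let $J$ be a heavy interval of length $g$ containing $N$ qualities. Write $3J$ and $5J$ for its concentric enlargements. Call $J$ a *window* if $5J$ contains at most $100N$ qualities. Let $\varphi$ clip a number to the closure of $5J$, and define the local error $f=\varphi(\Pi_Ky)-\varphi(R)$. We claim that every window has
$$\mathbb E\big[\|f\|^2;\,O_j\big]\gtrsim2^{-j}L^2. \tag{4}$$

Let $A$ hold the papers that are in layer $j$ and have quality in $J$. Condition on $A$, on $\xi_i$ for $i\notin A$, and on $\min\{\xi_i,1-\xi_i\}$ for $i\in A$. Suppose $k=|A|\ge1$. What remains is $k$ independent fair coins, and turning a coin from tails to heads raises its score by at least $L$. Let $\mathcal E$ be the conditional expectation of $\|f\|^2$.

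Put $d=\lceil\sqrt k/2\rceil$. Order $A$ uniformly at random, and draw $\ell$ uniformly from $\{\lfloor k/2\rfloor-d+1,\dots,\lfloor k/2\rfloor\}$. Let $y$ have heads on the first $\ell$ papers, and $y'$ on the first $\ell+d$. Call their local errors $f$ and $f'$. This coupling has two properties.

- Every head count used has binomial probability $\gtrsim1/\sqrt k$. So the laws of $y$ and $y'$ are at most a constant times the fair-coin law, and $\mathbb E\|f\|^2,\ \mathbb E\|f'\|^2\lesssim\mathcal E$.
- Given $y$, or given $y'$, each paper is among the $d$ turned with probability at most $2d/k$.

Apply (3) with $I$ the closure of $3J$. A turned paper counts on the right unless $|f_i|>g$ or $|f_i'|>g$. On the left, a paper with quality in $5J$ contributes at most $|f_i|+|f'_i|$. Any other paper contributes at most $3g$, and only if $|f_i|\ge g$ or $|f_i'|\ge g$. Hence
$$Ld\le\frac L{g^2}\sum_{i\text{ turned}}(f_i^2+f_i'^2)+10\sqrt N\,(\|f\|+\|f'\|)+\frac3g\big(\|f\|^2+\|f'\|^2\big).$$
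Take expectations, and write $\mathcal E=\alpha kL^2/N$. Using $g\ge L/\sqrt N$, $k\le N$ and $\sqrt k/2\le d\le\sqrt k$, we obtain $1\lesssim\alpha+\sqrt\alpha$. So $\mathcal E\gtrsim kL^2/N$. Since $\mathbb Ek=2^{-j}N$, and $k\ge1$ implies $O_j$, this proves (4).

*Step 3. Many windows.* If a heavy interval $J$ is not a window, cut $5J$ into ten intervals of length $g/2$. One of them contains more than $10N$ qualities, so it is heavy. Repeat. The count grows each time, so the process ends at a window. Its fivefold enlargement lies within $8g$ of the centre of the original interval.

Start this process from each of the $h(L)$ heavy cells at the best scale. Every real number lies in at most $17$ of the resulting enlargements. Now $|f_i|$ is the length of the part of the segment from $R_i$ to $(\Pi_Ky)_i$ inside $5J$. So the sum of $f_i^2$ over these windows is at most $17(e_K)_i^2$. Summing (4) proves (i).

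*Proof of (ii).* At scale $L$, every occupied cell is heavy. Halve heavy cells repeatedly until none is heavy. The occupied cells that remain give the blocks. Each is half of a heavy cell, and there are $O(h(L)\log n)$ heavy cells in all.

*Proof of (iii).* Let $r_i(g)$ be the position of paper $i$, counted from the top, among the papers in its cell at scale $g$. In (F2), let $D$ start at the first paper of that cell. By (F4),
$$\mathbb E\big((e_F)_i\big)_+^2\le2g^2+8\sigma^2/r_i(g).$$
Let $g_i$ be the smallest scale with $r_i(g)\ge L^2/g^2$. It exists because $g=L$ qualifies. At $g_i$ the bound is at most $(2+8\sigma^2/L^2)g_i^2$.

If $g_i=g$, the cell of $i$ is heavy and $r_i(g/2)<4L^2/g^2$. So each heavy cell at scale $g$ holds at most $8L^2/g^2$ papers with $g_i=g$. Therefore $\sum_ig_i^2\lesssim L^2h(L)\log n$. Negative errors are bounded symmetrically. ∎

## C Proof of Theorem 2

Scale so that $\sigma=1$, and put $\kappa=\mathbb E(z_1)_+=\mathbb E(z_1)_-\in(0,\frac12]$. For a tier $T$, write
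$$P_T=\sum_{i\in T}(z_i)_+,\qquad M_T=\sum_{i\in T}(z_i)_-.$$
Each has mean $\kappa|T|$ and variance at most $|T|$.

*The construction.* Let $R_i=-i/n$. Let $k$ be the largest odd integer with $(2k^3+k)/3\le n$. Cut the papers into segments of sizes
$$b_s=\min\{s,2k-s\}^2,\qquad s=1,\dots,2k-1,$$
and add the $O(k^2)$ leftover papers to the middle segment. In $K$, each even segment is one tier and each odd segment is a run.

*The coarser report has error $O(n^{1/3})$.* Fix an odd $s$. Let $a$ be the last paper of run $s$, and $T$ the tier above that run (empty if $s=1$, with $b_0=0$). In (F2), let $D$ hold the papers of $T$ with negative noise and all papers after $T$.

For an upper set $U\ni a$, the set $U\cap D$ consists of those papers of $T$, the next $\ell\ge b_s$ papers, and possibly part of a tier $T_r$ that begins immediately after them. Its total noise is at most $S_\ell$ without such a part, and at most $S_\ell+P_{T_r}-M_T$ with one. In the second case $\ell\ge m_r:=b_s+\dots+b_{r-1}$.

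We need two estimates. The sizes are unimodal, and adjacent sizes differ by at most three times the square root of either. Hence $b_r-b_{s-1}\le6m_r/\sqrt{b_s}$. Also $m_{r+1}\le5m_r$, so
$$\sum_{r>s}\frac{b_r}{m_r^2}\le5\sum_{r>s}\Big(\frac1{m_r}-\frac1{m_{r+1}}\Big)\le\frac5{b_s}.$$
By the first estimate, the mean noise on $U\cap D$ is at most
$$\sup_{\ell\ge b_s}\frac{|S_\ell|}{\ell}+\frac{|M_T-\mathbb EM_T|}{b_s}+\max_r\frac{|P_{T_r}-\mathbb EP_{T_r}|}{m_r}+\frac{3}{\sqrt{b_s}} .$$
By (F4) and the second estimate, this has second moment $O(1/b_s)$.

Each of the $O(b_s)$ papers in segments $s+1$ and $s+2$ has an adjusted score at most that of $a$. Its quality is within $O(b_s/n)=O(b_s^{-1/2})$ of the highest quality in $D$. So the positive errors of these papers, and of $a$, contribute $O(1)$. Summing over odd $s$ covers every paper. Negative errors are symmetric, so $\operatorname{Err}(K)\lesssim k\lesssim n^{1/3}$.

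*The finer report has error $\Omega(n^{2/3})$.* Among the tiers with $k/2\le s\le3k/2$, keep $\Theta(n^{1/6})$, with at least $4k\sqrt n$ papers between any two. Split every other tier into singletons, and call the result $K'$.

By the inequalities of Chebyshev and Kolmogorov, the following holds with probability tending to one. Every kept tier has $P_T\ge\kappa k^2/8$ and $M_T\le k^2$, and every sum of consecutive noise terms is at most $n^{0.6}=o(k^2)$ in absolute value. Work on this event.

Fix a kept tier $T$, and let $u=k\sqrt{\kappa/(64n)}$. Let $\tau$ exceed the highest quality in $T$ by $2u$. In (F2), let $U$ hold all papers above $T$ and the papers of $T$ with positive noise. For a lower set $D$ containing a paper above $T$, split $\sum_{i\in U\cap D}(y_i-\tau)$ into three parts.

- The papers of $T$ contribute at least $\kappa k^2/8-o(k^2)$.
- The $\ell$ consecutive papers just above $T$ contribute at least $\frac{\ell^2}{2n}-2u\ell-o(k^2)\ge\frac{\ell^2}{4n}-\frac{\kappa k^2}{16}-o(k^2)$.
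- A part of a higher kept tier, if present, contributes at least $-2k^2$. In that case $\ell\ge4k\sqrt n$, so $\ell^2/(4n)\ge4k^2$.

The sum is positive, so every paper above $T$ has adjusted score at least $\tau$. The nearest $\lfloor un\rfloor$ of them have error at least $u$. These sets are disjoint for different kept tiers, so
$$\operatorname{Err}(K')\gtrsim n^{1/6}\cdot nu^3\gtrsim n^{2/3}.$$

*The Gaussian upper bound.* Now let $R$ and $K'\subseteq K$ be arbitrary. Write $x=\Pi_Ky$, $e=e_K$ and $\rho=\operatorname{Err}(K)$. By Proposition 1(iii) and (F3), $\rho\ge1$.

Lemma 2(i) and (ii), with $L=L_2$, give $w\lesssim\rho\log n$ blocks with $|B|\delta_B^2\lesssim1$. Pick one quality $t_B$ from each block, and put $a_i=|R_i-t_B|$ for $i\in B$. Then $\sum_ia_i^2\lesssim w$.

For $u>0$, let $\varphi(t)$ be the length of $(-\infty,t]\cap\bigcup_B[t_B-u,t_B+u]$. It is nondecreasing, $1$-Lipschitz and at most $2uw$. Put $v=e-\varphi(x)+\varphi(R)$. Then $|v_i|\le|e_i|$, and $v_i=0$ unless $|e_i|+a_i>u$. So $|v_i|\le(|e_i|+a_i)^2/u$.

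By (F1), and because $\mathbb E\langle z,\varphi(R)\rangle=0$,
$$\mathbb E\langle z,e\rangle=\mathbb E\langle e,\varphi(x)\rangle+\mathbb E\langle z,v\rangle .$$
The first term is at most $2uw\sqrt{n\rho}$. In the second, coordinates with $|z_i|\le2\sqrt{\ln n}$ contribute $O((\rho+w)\sqrt{\log n}/u)$. The others contribute $O(\sqrt\rho)$, by Cauchy–Schwarz and the Gaussian tail.

Optimising $u$ gives $\mathbb E\langle z,e\rangle\lesssim\rho\,(n\rho)^{1/4}\log^{5/4}n$. The two inequalities of (1) now give
$$\frac{\operatorname{Err}(K')}{\rho}\lesssim\min\big\{(n/\rho)^{1/2},\ (n\rho)^{1/4}\log^{5/4}n\big\}\le n^{1/3}\log^{5/6}n .$$
The last step takes the geometric mean with weights $\frac13$ and $\frac23$. ∎

## D Proof of Theorem 3

*The upper bound.* Since $\sigma>0$, some $L_j$ is positive. Apply parts (i) and (iii) of Lemma 2 with $L=L_j$.

*The construction.* Scale so that $\sigma=1$, and keep $\kappa$, $P_T$ and $M_T$ from App. C. Let $m=\lfloor\sqrt n\rfloor$, $b=\lceil\sqrt m\rceil$ and $\gamma=m^{-1/4}$. Cut the papers into $t=\Theta(\sqrt n)$ steps of between $2m$ and $4m$ papers each. Quality is constant on a step and falls by $\gamma$ from one step to the next. In $K$, the last $b$ papers of every step except the final one form a tier. The rest of each step is a run, of length at least $m$.

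*The error of $K$.* Fix a run, and shift its quality to $0$. Let $T$ be the tier above it and $A=\sum_{i\in T}(y_i)_-$. In (F2), let $D$ hold the papers of $T$ with $y_i<0$ and all papers after $T$.

Let $T_1,T_2,\dots$ be the later tiers. At least $sm$ papers lie between $T$ and $T_s$, and no quality after $T$ is positive. So the paper at position $r$ of the run has positive error at most
$$\sup_{\ell\ge r}\frac{(S_\ell-A)_+}{\ell}+\max_{s\ge1}\frac{P_{T_s}}{sm}.$$
The second term has second moment at most $\sum_sb^2/(sm)^2=O(1/m)$. By (F4), the part of the first term with $\ell\ge m$ also has second moment $O(1/m)$. Over the run, these contribute $O(1)$.

It remains to treat $\ell<m$. Since $A\ge M_T-b\gamma$, we have $A\ge\kappa b/2$ except with probability $O(1/b)$. The exception is independent of the sums $S_\ell$, so by (F4) it contributes $O(H_m/b)=o(1)$.

Otherwise, group the lengths into ranges $2^{v-1}<\ell\le2^v$, and put
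$$\eta(a)=\sup_\ell\mathbb E\big(S_\ell/\sqrt\ell-a\big)_+^2 .$$
Range $v$ affects at most $2^v$ papers. By Doob's inequality for the submartingale $(S_\ell-\kappa b/2)_+$, it contributes at most $16\,\eta(\kappa b\,2^{-v/2}/2)$. The total over the ranges is at most $16\Sigma_m$, where
$$\Sigma_m=\sum_{0\le i\le\log_2(2m)}\eta\big(\kappa2^{i/2}/4\big).$$
The variables $S_\ell^2/\ell$ are uniformly integrable, so $\eta(a)\to0$ as $a\to\infty$, and $\Sigma_m=o(\log m)$. With a finite fourth moment, $\eta(a)=O(a^{-2})$ and $\Sigma_m=O(1)$.

Negative errors are bounded in the same way, using the tier below. The first and last runs each lack one tier, and cost $O(\log m)$ by (F4).

A paper in a tier has its adjusted score between those of the last paper of the run above and the first paper of the run below. The relevant one-sided bounds for these two papers have $r\ge m$. So its mean squared error is $O(\gamma^2+1/m)$, and each tier costs $O(1)$. Altogether,
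$$\operatorname{Err}(K)\lesssim t\,(1+\Sigma_m).$$

*The error of $F$.* Fix a step, shift its quality to $0$, and let paper $i$ have position $r\in[4\sqrt m,m/2]$ in it. Put $\tau=r^{-1/2}\le\gamma/2$. Consider three independent events.

- The $r$ noise terms after $i$ sum to at least $12\sqrt r$. By the central limit theorem, this has probability bounded away from zero for large $n$.
- All backward partial sums from $i$ to the top of the step are at least $-2\sqrt r$. By Kolmogorov's inequality, this has probability at least $\frac34$.
- All backward partial sums above the step satisfy $S_\ell\ge-8\sqrt r-\ell\tau$. By Kolmogorov's inequality for $\ell\le16r$ and (F4) beyond, this has probability at least $\frac12$.

Papers above the step have quality at least $2\tau$. So on all three events, $\sum_{j=a}^{i+r}(y_j-\tau)\ge0$ for every $a\le i$, and (F2) gives $(e_F)_i\ge\tau$. Hence $\mathbb E(e_F)_i^2\gtrsim1/r$.

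Summing over positions and steps gives $\operatorname{Err}(F)\gtrsim t\log m$. The ratio of the two errors is therefore $\gtrsim\log n/(1+\Sigma_m)$, which proves both lower bounds. ∎

## E Proof of Theorem 4

*The lower bound.* Let $m=\lfloor n/2\rfloor$ and $R_i=(m+1-i)_+\,m^{-3/2}$. Let $K$ have tier sizes $(m,1,\dots,1)$. By (2), $\sum_i\varepsilon_i(K)\le2+H_n$.

Put $b=\lceil2m^{3/4}\rceil$, and take $i\le m-b$. Under $F$, if $R_{i+b}>c_i$, the sum defining $c_i$ would exceed $m^{-3/2}b^2/2>1$. So that sum has at most $b$ positive terms, and $\varepsilon_i(F)\ge1/b$ by Cauchy–Schwarz. Hence $\sum_i\varepsilon_i(F)\gtrsim n^{1/4}$, and Lemma 1 gives the bound.

*The upper bound.* We bound the slack $G=G_F$ one layer at a time.

*Step 1. Splitting the noise.* We have $G(v)=\max_{a\in F-R}(2\langle v,a\rangle-\|a\|^2)$. The set $F-R$ is convex and contains $0$, so it contains $a/s$ whenever it contains $a$ and $s\ge1$. Therefore
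$$G(v^1+\dots+v^s)\le s\sum_{j=1}^sG(v^j). \tag{5}$$

*Step 2. Splitting the papers.* Cut the papers into consecutive blocks $B$, and let $\Pi$ denote isotonic regression within a block. Then
$$G(v)\le\sum_B\big(\|\Pi v_B\|^2+2\delta_B\|v_B\|_1\big). \tag{6}$$
Indeed, dropping the constraints between blocks only lowers the price. Within a block the price $d$ is convex with gradient $2(v-\Pi v)$, so $d(R+v)\ge d(v)+2\langle v-\Pi v,R\rangle$. By (F1), $v-\Pi v$ sums to zero and has $\ell_1$ norm at most $2\|v\|_1$. So the inner product is at least $-\delta_B\|v\|_1$. Finally, $\|v\|^2-d(v)=\|\Pi v\|^2$.

Define the nondecreasing function
$$\Phi(L)=\min\sum_B\big(L^2H_n+4L|B|\delta_B\big),$$
where the minimum is over all such cuttings. For $L>0$, take the blocks of Lemma 2(ii) and cut each into at most $s=\lceil n^{1/4}\rceil$ pieces of size at most $\lceil|B|/s\rceil$. Singletons have range zero. So within a block, size times range sums over the pieces to at most $2|B|\delta_B/s\le2Ln^{1/4}$. Hence
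$$\Phi(L)\lesssim n^{1/4}\log^2n\cdot L^2h(L). \tag{7}$$

*Step 3. The slack of each layer.* Let $\mu=Q(\frac12)$ and $m=\lceil3\log_2n\rceil$. A paper in layer $j$ has $|z_i-\mu|\le L_{j+1}$. Write
$$z=z^1+\dots+z^m+v-\mathbb Ev .$$
Here $z^j_i$ is $(z_i-\mu)\mathbf 1[i\text{ in layer }j]$ minus its mean, and $v_i=(z_i-\mu)\mathbf 1[i\text{ in a layer beyond }m]$. By (6) and (F3),
$$\mathbb EG(z^j)\le2^{-j}\Phi(L_{j+1}).$$

Let $X$ count the papers in layers beyond $m$. Each paper is counted with probability at most $n^{-3}$. By (5), $G(v)\le X\sum_iG(v_i\mathbf 1_i)$, so independence gives $\mathbb EG(v)\le2\sum_i\mathbb EG(v_i\mathbf 1_i)$.

For a real $a$ we have $\sum_{i\in B}\|\Pi(a\mathbf 1_i)\|^2=a^2H_{|B|}$. So (6) gives $\sum_iG(a\mathbf 1_i)\le\Phi(|a|)$, and
$$\mathbb EG(v)\le2\sum_{j>m}2^{-j}\Phi(L_{j+1}).$$
Finally, $G(-\mathbb Ev)=n(\mathbb Ev_1)^2\le n^{-2}\,\mathbb E(z_1-\mu)^2\le\sigma^2$, because $|\mu|\le\sigma$. Proposition 1(i) and (5) now give
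$$\operatorname{Err}(F)\lesssim\log n\,\Big(\sigma^2+\sum_{j\ge1}2^{-j}\Phi(L_{j+1})\Big). \tag{8}$$

*Step 4. Charging the layers to $K$.* Let $W$ be the number of occupied layers. Terms with $L_{j+1}=0$ vanish, so (7) and Lemma 2(i) give
$$\sum_{j\ge1}2^{-j}\Phi(L_{j+1})\lesssim n^{1/4}\log^2n\cdot\mathbb E\big[W\|e_K\|^2\big].$$
We have $W\le m+1+(X-1)_+$ and $\|e_K\|\le\|z\|$. For every $i$, $(X-1)_+$ is at most the number of papers other than $i$ in layers beyond $m$. So
$$\mathbb E\big[(X-1)_+\|z\|^2\big]\le n\sigma^2\cdot n^{-2}\le\sigma^2 .$$
Also $\sigma^2\le\operatorname{Err}(K)$, by Proposition 1(iii) and (F3). Hence $\mathbb E[W\|e_K\|^2]\le(m+2)\operatorname{Err}(K)$, and (8) gives
$$\operatorname{Err}(F)\lesssim n^{1/4}\log^4n\cdot\operatorname{Err}(K).\qquad∎$$
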